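# On Traceability in Arbitrary Learning Problems: Recall Equals Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is traceable with recall $m$ if its output lets an attacker recognize $m$ of its training samples. Voitovych et al. constructed linear problems in $\ell_p$ geometry on which every accurate learner has recall proportional to the sample complexity, and asked which other settings behave this way. We show that *every* learning problem on a finite data space does, once it is solved for many tasks using the same individuals.

Take such a problem, convex or not, with sample complexity $N(\alpha)$. Its $d$-task version has the same sample complexity. We prove that while the sample size $n$ is below order $\sqrt d$, up to logarithms, the least recall of an $\alpha$-accurate learner is $N(\alpha)$, with leading constant one. Above that order, differential privacy is possible. For risk minimization with a bounded loss, the lower bound holds with universal constants once $d$ is polynomial in $n/\alpha$, whatever the size of the data and hypothesis spaces. Up to a factor $\log(en/N)$, it is achieved by the simple attack that thresholds the loss. Every non-private sample complexity lower bound is therefore also a tracing lower bound.

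## 1 Introduction

A tracing, or membership inference, attack looks at a trained model and a data point and decides whether the point was used in training. Such attacks are used to audit models [SSSS17], and they underlie many lower bounds for differential privacy (DP) [BUV14, DSSUV15]. Their strength is measured by *recall*: the expected number of training samples recognized by an attack that accuses a fresh sample with probability at most $\xi$.

There is a trivial way to limit recall. If $N(\alpha)$ samples suffice for excess risk $\alpha$, a learner can use that many and discard the rest. Attias et al. [ADHLR24] and Voitovych et al. [VHADLR25] showed that nothing is better, up to constants, for certain high-dimensional linear problems in stochastic convex optimization (SCO). The geometries required different hard distributions and different fingerprinting lemmas, yet the recall came out equal to the sample complexity each time. Voitovych et al. also found that their tracing arguments reprove the optimal non-private lower bounds. In contrast, they showed that thresholds can be learned with constant recall, and they left open which settings force a constant fraction of the sample to be traceable. We ask: *is the agreement between recall and sample complexity special to $\ell_p$ balls, or is it a general law of learning in high dimension?*

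Any problem $\mathcal P$ has a natural high-dimensional version $\mathcal P^d$. Each individual contributes one data point to each of $d$ tasks. The learner returns one hypothesis per task and is judged by its average excess risk. The tasks can be solved separately, so $\mathcal P^d$ needs no more samples than $\mathcal P$. We show that for every $\mathcal P$, once $d$ is large, discarding samples is the optimal defense against tracing.

### 1.1 Contributions

**Exact recall for every problem.** Fix $\mathcal P$ and any $m<N(\alpha)$. Every $\alpha$-learner for $\mathcal P^d$ that uses $n\lesssim\sqrt{d/\log(n/\xi)}$ samples has recall at least $m$ (Theorem 2.5). Recall close to $N(\alpha)$ is achievable, and DP is achievable once $n$ exceeds $\sqrt d$ by a logarithmic factor. So every problem has a phase transition between privacy and maximal traceability. The theorem also covers improper learning and estimation. Its constant in the range of $n$ depends on $\mathcal P$, $\alpha$ and $m$.

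**Universal constants for risk minimization.** For an arbitrary loss with values in $[0,1]$, the recall is $\Omega(N(128\alpha))$ as soon as $d\ge\mathrm{poly}(n/\alpha)\log(1/\xi)$ (Theorem 2.7). No convexity, smoothness or uniform convergence is assumed.

**Tracing with the loss alone.** Consider the attack that accuses a point when its loss is noticeably below the population risk [YGFJ18]. It achieves this recall against every accurate learner, up to a factor $\log(en/N)$ (Theorem 2.8). For a learner with $n=O(N(128\alpha))$, it traces a constant fraction of the sample with only $d=O(\alpha^{-2}\log(1/\xi))$ tasks, however large $n$ is.

| Problems | Recall $m$ | Tasks $d$ | Tracer | Ref. |
|---|---|---|---|---|
| All | any $m<N(\alpha)$ | $C_{\mathcal P,\alpha,m}\,n^2\log(n/\xi)$ | joint | Thm. 2.5 |
| Risk minimization | $\Omega(N)$ | $(n/\alpha)^5\log(n/\xi)$ | joint or loss | Thm. 2.7 |
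| Risk minimization | $\Omega(N/\log(en/N))$ | $(n/\alpha m)^2\log(1/\xi)$ | loss | Thm. 2.8 |
| Symmetric losses | $\Omega(N)$ | $(n/\alpha m)^2\log(1/\xi)$ | loss | Thm. 2.8 |

*Table 1. In the last three rows, $N=N(128\alpha)$ and the omitted constants are universal.*

Some high-dimensional structure is necessary, as thresholds show, and we do not characterize recall for problems that are not products. The joint tracers know a finite population containing the sample and search over its subsets. The loss tracer needs neither.

#### 1.1.1 Consequences for SCO and PAC learning

Products of $\ell_p$ problems are $\ell_p$ problems. Theorem 2.8 therefore derives all three traceability theorems of [VHADLR25], including their parameter ranges, from standard non-private lower bounds.

For classification, the picture changes with the number of tasks. A single task of VC dimension $v$ admits recall $O(v\log^2n)$ [VHADLR25]. With $O(\alpha^{-2}\log(1/\xi))$ agnostic tasks, every sample-optimal learner, proper or not, exposes a constant fraction of its $\Theta(v/\alpha^2)$ samples through its predictions alone.

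### 1.2 Technical contributions

Fingerprinting arguments usually bound the total score of the sample from below and individual scores from above, which loses constants and relies on geometry. We instead score a candidate *conditionally on the samples that get traced*. If all remaining scores are small, the untraced samples could be replaced by noise without raising the risk. This turns an arbitrary least favorable prior into a fingerprinting lemma.

The resulting scores involve likelihood ratios that are exponentially large in $m$. To obtain universal constants, we perturb the hard distribution by a Dirichlet prior, whose fingerprinting score is the loss itself. The main difficulty is then that a learner might buy its accuracy by overfitting a few traced samples. A comparison between Gamma and negative binomial variables shows that the benchmark gains more from the perturbation than such a learner can.

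### 1.3 Related Work

The closest results are [ADHLR24, VHADLR25], whose model of tracing we use. Fingerprinting codes are due to Boneh and Shaw [BS98] and Tardos [Tar08], and were brought to privacy by [BUV14]. Differentiating along a path of distributions is the standard route to fingerprinting lemmas [DSSUV15], and has been extended to many parametric families [KMS22, CWZ23, LT24]. Beta priors appear in [SU17], and Dirichlet priors in the non-binary codes of [SKC08]. Scoring sets of users jointly comes from work on fingerprinting capacity [Mou08, AT09]. Levi and Dagan [LD26] use a finite population known to the attacker to turn a given tracer into a reconstruction attack. To our knowledge, no earlier result derives a recall bound from the sample complexity of an arbitrary problem.

Bun, Nissim and Stemmer [BNS16] proved that privately learning $d$ agnostic concepts takes $\tilde\Omega(\sqrt d)$ samples. Lower bounds on the number of *bits* retained by a learner are known for specific problems [NSY18, BBFST21, FLT26]. Loss-based attacks were linked to overfitting in [YGFJ18], and shown optimal in [SDSOJ19] under an assumption on the learner's output distribution. We assume only accuracy.

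## 2 Problem Setup and Main Results

We write $\mathcal M_1(\mathcal Z)$ for the distributions on $\mathcal Z$, viewed as vectors, and $\delta_z$ for a point mass. Logarithms are natural, $\alpha\in(0,1)$, and $\xi\in(0,1/e]$.

**Definition 2.1 (Problem).** A problem $\mathcal P=(\Theta,\mathcal Z,\ell)$ consists of a measurable space $\Theta$, a finite set $\mathcal Z$ with $|\mathcal Z|\ge2$, and a regret $\ell:\Theta\times\mathcal M_1(\mathcal Z)\to[-1,1]$ satisfying
$$|\ell(\theta,D)-\ell(\theta,D')|\le\|D-D'\|_1,\qquad \inf_\theta\ell(\theta,D)\le0.$$
It is a *risk minimization problem* if, for some $f:\Theta\times\mathcal Z\to[0,1]$,
$$\ell(\theta,D)=F_D(\theta)-\mathrm{opt}(D),\qquad F_D(\theta)=\sum_zD(z)f(\theta,z),\qquad \mathrm{opt}(D)=\inf_\theta F_D(\theta).$$
Such a problem is *symmetric* if every $z$ has a partner $\bar z$ with $f(\cdot,\bar z)=1-f(\cdot,z)$.

Binary classification is symmetric, and so are rescaled linear losses with $\mathcal Z=-\mathcal Z$. For an infinite data space, our lower bounds apply to each finite restriction.

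**Definition 2.2 (Sample complexity).** A randomized map from $n$ i.i.d. samples to $\Theta$ is an *$\alpha$-learner* if its expected regret is at most $\alpha$ for every distribution. For real $m\ge0$, let $R(m)$ be the minimax expected regret of learners that draw a random, data-independent number $M$ of samples with $\mathbb EM\le m$. Let $N(\alpha)=\inf\{m:R(m)\le\alpha\}$.

The random sample size matters only for exact constants. If $\ell\ge0$, conditioning on $M\le2m$ gives a learner with a fixed sample size and at most twice the regret.

**Definition 2.3 ($d$-task problem).** The problem $\mathcal P^d$ has hypotheses $\Theta^d$, data space $\mathcal Z^d$, and regret
$$L(\theta,\mathcal D)=\frac1d\sum_{j=1}^d\ell(\theta_j,\mathcal D^j),$$
where $\mathcal D^j$ is the $j$-th marginal of $\mathcal D\in\mathcal M_1(\mathcal Z^d)$.

For risk minimization, $L$ is the excess risk of the loss $f^d(\theta,z)=\frac1d\sum_jf(\theta_j,z^j)$. The problems $\mathcal P$ and $\mathcal P^d$ have the same sample complexity. In one direction, solve the tasks separately. In the other, give all tasks the same data and return a random coordinate. In particular, any $\alpha$-learner for $\mathcal P^d$ has $n\ge N(\alpha)$.

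### 2.1 Tracing

**Definition 2.4 (Traceability [VHADLR25]).** A tracer consists of a distribution $\mathcal D$, a score $\phi(\theta,z)$ and a threshold $\lambda$. Draw $Z_0,\dots,Z_n$ i.i.d. from $\mathcal D$, and let $\hat\theta$ be the learner's output on $S=(Z_1,\dots,Z_n)$. The tracer is *$\xi$-sound* if $\Pr[\phi(\hat\theta,Z_0)\ge\lambda]\le\xi$. Its *traced set* is $T=\{i\in[n]:\phi(\hat\theta,Z_i)\ge\lambda\}$, and its *recall* is $\mathbb E|T|$. The learner is *$(\xi,m)$-traceable* if some $\xi$-sound tracer has recall at least $m$.

The *loss tracer* uses a product distribution $\mathcal D$ and
$$\phi(\theta,z)=\mathbb E_{Z\sim\mathcal D}f^d(\theta,Z)-f^d(\theta,z),\qquad \lambda=\sqrt{\log(1/\xi)/(2d)}.$$
By Hoeffding's inequality, it is $\xi$-sound for every learner and every product distribution.

### 2.2 Main Results

#### 2.2.1 Traceability of $\alpha$-learners

**Theorem 2.5.** *For every problem $\mathcal P$, every $\alpha$ and every $m<N(\alpha)$, there is a constant $C$ with the following property. For all $n$, $\xi$ and $d\ge Cn^2\log(n/\xi)$, every $\alpha$-learner for $\mathcal P^d$ with $n$ samples is $(\xi,m)$-traceable.*

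Standard algorithms show that the recall is optimal, and that the range of $n$ is optimal up to logarithms.

**Proposition 2.6.** *Let $\mathcal P$ be any problem and $d\ge1$.*

1. *If $m>N(\alpha)$, $\alpha'>\alpha$ and $n\ge4m/(\alpha'-\alpha)$, then $\mathcal P^d$ has an $\alpha'$-learner against which every $\xi$-sound tracer has recall at most $m+n\xi$.*
2. *There is a universal $C$ such that, if $\varepsilon,\delta\in(0,1)$ and $n\ge C|\mathcal Z|\big(\alpha^{-2}+\sqrt{d\log(2/\delta)}/(\varepsilon\alpha)\big)$, then $\mathcal P^d$ has an $(\varepsilon,\delta)$-DP $\alpha$-learner. Every $\xi$-sound tracer has recall at most $n(e^\varepsilon\xi+\delta)$ against it.*

The next two theorems depend on the problem only through its sample complexity.

**Theorem 2.7.** *There is a universal $C$ such that, for every risk minimization problem $\mathcal P$ and every $d\ge C(n/\alpha)^5\log(n/\xi)$, every $\alpha$-learner for $\mathcal P^d$ with $n$ samples is $(\xi,m/2)$-traceable, where $m=\lfloor2^{-17}N(128\alpha)\rfloor$.*

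**Theorem 2.8.** *There is a universal $c>0$ with the following property. Let $\mathcal P$ be a risk minimization problem with $N=N(128\alpha)\ge1$, and let $n\ge N$. Put $m=\lfloor cN/\log(en/N)\rfloor$, or $m=\lfloor cN\rfloor$ if $\mathcal P$ is symmetric. If*
$$n\le\frac{\alpha m}{3}\sqrt{\frac d{\log(1/\xi)}},\tag{1}$$
*then every $\alpha$-learner for $\mathcal P^d$ with $n$ samples is $(\xi,m/2)$-traceable by the loss tracer.*

#### 2.2.2 Consequences for SCO and classification

**Corollary 2.9.** *Fix $p\in[1,\infty)$, let $\alpha$ be sufficiently small, and write $\Lambda=\log(1/\xi)$. Each base problem below has the loss $-\langle\theta,z\rangle$ on $\mathbb R^s$. Its $d$-task version is, after rescaling, a $1$-Lipschitz problem on a subset of the unit $\ell_p$ ball of dimension $\Delta=sd$. In the stated range, every $\alpha$-learner has the stated recall.*

| $p$ | Base problem | Recall | Range |
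|---|---|---|---|
| any | $\Theta=[-1,1]$, $\mathcal Z=\{\pm1\}$ | $\Omega(\alpha^{-2})$ | $\alpha\lesssim\sqrt{\Delta/\Lambda}/n$ |
| $\ge2$ | $\Theta=[-s^{-1/p},s^{-1/p}]^s$, $\mathcal Z=\{\pm e_i\}$, $s\asymp\alpha^{-p}$ | $\Omega(\alpha^{-p})$ | $\alpha\lesssim(\Delta/n^2\Lambda)^{1/p}$ |
| $1$ | $\Theta$ the $\ell_1$ ball, $\mathcal Z=\{\pm1\}^s$, $s\ge2$ | $\Omega(\alpha^{-2}\log s)$ | $\alpha\lesssim\log(s)\sqrt{\Delta/s\Lambda}/n$ |

With $s=\Delta^{0.02}$ in the last row, these recover the traceability theorems of [VHADLR25] up to constants.

**Corollary 2.10.** *There is a universal $c>0$ with the following property. Let $\mathcal H$ have VC dimension $v\ge1$, let $\alpha\le c$, and let $n\le c(v/\alpha)\sqrt{d/\log(1/\xi)}$. Every learner, proper or not, that solves $d$ agnostic tasks over $\mathcal H$ with expected average excess error $\alpha$ is $(\xi,cv/\alpha^2)$-traceable by the loss tracer.*

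#### 2.2.3 Consequences for learning with public data

For query release and Euclidean SCO, it is known that private samples cannot reduce the need for public ones by more than a constant factor until there are about $\sqrt d$ of them [BCMNUW20, UMBGA24]. This holds for every problem, with the constant equal to one.

**Corollary 2.11.** *For every $\mathcal P$, $\alpha$ and $m<N(\alpha)$ there is $c>0$ with the following property. If an $\alpha$-learner for $\mathcal P^d$ is $(\varepsilon,\delta)$-DP in all but its first $m_{\rm pub}$ samples, and $m_{\rm pub}+n\delta\le m$, then $n^2(1+\varepsilon+\log n)\ge cd$.*

## 3 Overview of the Proof

For a prior $\pi$ on $\mathcal M_1(\mathcal Z)$, let $B_\pi(t)$ be the least expected regret attainable from $t$ samples of $D\sim\pi$. By the minimax theorem, lower bounds on $R$ are witnessed by priors (Lemma A.1). Our task is to convert such a prior, about which we know nothing else, into a tracer.

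### 3.1 General framework: probes

We first reduce tracing for $d$ tasks to a calculation about one task and a fixed traced set.

**Definition 3.1 (Probe).** A probe of order $m_0\ge1$ and size $b\ge1$ consists of a finite label set $\mathcal X$ and a random environment $\omega$. The environment determines:

- a distribution $q_\omega$ on $\mathcal X$;
- a map $\zeta_\omega:\mathcal X\to\mathcal Z$;
- scores $h_\omega(\theta;x_1,\dots,x_t;x)\in[-b,b]$, for $0\le t\le m_0$, which have mean zero over $x\sim q_\omega$ whatever the other arguments are.

Draw $x_1,\dots,x_n$ i.i.d. from $q_\omega$. Put $S=(\zeta_\omega(x_i))_{i\le n}$, and let $Q_\omega$ be the law of $\zeta_\omega(x_1)$ given $\omega$. For $t\le\min(m_0,n)$, the *value* of the probe is
$$W(t)=\inf_{A:\mathcal Z^n\to\Theta}\mathbb E\Big[\ell(A(S),Q_\omega)+\sum_{i>t}h_\omega(A(S);x_1,\dots,x_t;x_i)\Big].$$

Thus $W(t)$ is the least regret of a learner that uses $t$ samples freely and pays the scores of the others.

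**Theorem 3.2.** *There is a universal $C$ with the following property. Fix a probe and $\eta\in(0,1/2)$, and suppose that*
$$d\ge Cm_0(bn/\eta)^2\log\frac{n|\mathcal X|}{\eta\xi}.$$
*For every learner for $\mathcal P^d$ there is a random $\xi$-sound tracer such that, with probability at least $1-\eta$, either $|T|>m_0$ or $L(\hat\theta,\mathcal D)\ge W(|T|)-\eta$.*

### 3.2 Fingerprinting lemmas for arbitrary problems

The first lemma gradually replaces the untraced samples by uniform noise.

**Lemma 3.3 (Fingerprinting from any prior).** *Let $\pi$ be supported on distributions that give every point mass at least $\gamma>0$. For all $m_0$ and $\eta\in(0,1)$, there is a probe of order $m_0$ and size $\gamma^{-m_0-1}/\eta$, with $\mathcal X=\mathcal Z$, such that $W(t)\ge B_\pi(t)-2\eta$.*

Together with Theorem 3.2, this gives Theorem 2.5.

The rest of this section concerns risk minimization. Extend $F_\mu$ and $\mathrm{opt}(\mu)$ to all $\mu\in\mathbb R^{\mathcal Z}$ by the same formulas. Fix $D$, draw $P$ from the Dirichlet distribution $\mathrm{Dir}(kD)$, and draw $Z_1,Z_2,\dots$ i.i.d. from $P$. Conjugacy gives
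$$\mathbb E[P\mid Z_1,\dots,Z_t]=D+M_t,\qquad M_t=\frac1{k+t}\sum_{i\le t}(\delta_{Z_i}-D).\tag{2}$$
Applied to $f(\hat\theta,\cdot)$, this becomes a fingerprinting identity for every loss and every learner:
$$\mathbb E\sum_{i\le n}\big[F_P(\hat\theta)-f(\hat\theta,Z_i)\big]=k\,\mathbb E\big[F_D(\hat\theta)-F_P(\hat\theta)\big].$$
The sample contains only about $k\log(1+n/k)$ independent draws from $D$. If that is too few to learn $D$, an accurate learner for $P$ makes the right side large.

It remains to show that a few samples cannot carry the whole left side. Define
$$\Phi_D(\mu)=\mathrm{opt}(D)-\mathrm{opt}(D+\mu),\qquad V_D(k)=\mathbb E\,\Phi_D(P-D),\qquad V(k)=\sup_DV_D(k).$$
The function $\Phi_D$ is convex and vanishes at $0$. Hence $V_D(k)\ge0$; it is the amount by which the perturbation lowers the optimal risk. Writing $F_{D+\mu}=\frac12F_D+\frac12F_{D+2\mu}$ gives
$$F_{D+\mu}(\theta)\ge\mathrm{opt}(D)+\tfrac12\ell(\theta,D)-\tfrac12\Phi_D(2\mu).\tag{3}$$
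With $\mu=M_t$, the last term bounds what a learner gains by overfitting $t$ samples. The following lemma shows that this gain is at most $\frac34V_D(k)$.

**Lemma 3.4 (Comparison).** *Let $m\ge1$ be an integer and $k=2^{14}m$. For every $D$ and every $t\le m$, we have $\mathbb E\,\Phi_D(2M_t)\le\frac32V_D(k)$.*

We also need two simpler properties of $V$.

**Lemma 3.5.** *Let $k$ be a positive integer.*

1. *If $X_1,\dots,X_j$ are i.i.d. from $D$ and $j\le k/4$, then $\mathbb E\,\Phi_D\big(\frac1{2k}\sum_{a\le j}(\delta_{X_a}-D)\big)\le3V_D(k)$.*
2. *If the problem is symmetric, then $R(k)\le8V(k)$.*

### 3.3 Final steps: from sample complexity to recall

In both statements below, $1\le m\le n$ is an integer and $k=2^{14}m$. Combining (2), (3) and Lemma 3.4 with concentration across tasks gives the first.

**Proposition 3.6.** *Let $K=\lceil2+2k\log(1+n/k)\rceil$. Suppose that (1) holds, and that $R(K)>16\alpha$ or $V(k)>16\alpha$. Then every $\alpha$-learner for $\mathcal P^d$ is $(\xi,m/2)$-traceable by the loss tracer.*

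This yields Theorem 2.8. The logarithm in $K$ matters only when $V(k)$ is small. In that case overfitting is of little use, and we can take the data uniform on a pool of $4k$ points and probe the learner by exchanging one of them.

**Lemma 3.7.** *If $R(4k)>128\alpha$ and $V(k)\le16\alpha$, there is a probe of order $m$ and size $n/\alpha$, with $4k+1$ labels, such that $W(t)\ge19\alpha$ for all $t\le m$.*

The two cases together yield Theorem 2.7.

## A Additional preliminaries

The facts in this appendix are standard.

**Lemma A.1 (Least favorable priors).** *For all $m\ge0$ and $\eta>0$, there is a prior $\pi$ on finitely many full-support distributions such that $\mathbb EB_\pi(M)\ge R(m)-\eta$ for every random integer $M\ge0$ with $\mathbb EM\le m$.*

*Proof.* Coupling the samples shows that the expected regret of a learner with $\mathbb EM\le m$ is $(1+m)$-Lipschitz in $D$. Take a finite $\eta/(1+m)$-net of the simplex consisting of full-support distributions. The regret vectors of such learners on the net form a bounded convex set, and each has a coordinate at least $R(m)-\eta$. The finite-dimensional minimax theorem gives $\pi$. ∎

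**Lemma A.2 (Contraction).** *If $\Phi$ is convex and $Y_1,\dots,Y_j$ are bounded, independent, centered vectors, then $\mathbb E\Phi(\sum_aw_aY_a)$ is nondecreasing in each $w_a\ge0$.*

*Proof.* It is convex in $w_a$ and, by Jensen's inequality, minimized at $w_a=0$. ∎

**Dirichlet distributions.** Write $|\mu|=\sum_z\mu(z)$. Let $\Gamma$ have independent coordinates $\Gamma(z)\sim\mathrm{Gamma}(kD(z),1)$, equal to zero when $D(z)=0$. Then $P=\Gamma/|\Gamma|$ has law $\mathrm{Dir}(kD)$ and is independent of $|\Gamma|$. For fixed $\theta$, the variance of $F_P(\theta)$ is at most $1/(4(k+1))$. Given $t$ samples from $P$, the law of $P$ is $\mathrm{Dir}(kD+\sum_{i\le t}\delta_{Z_i})$.

The samples can also be generated by the Pólya urn [BM73]. With probability $k/(k+i)$, the sample $Z_{i+1}$ is a fresh draw from $D$. Otherwise it copies a uniformly chosen earlier sample. The pattern of fresh draws and copies is independent of $D$ and of the values drawn.

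## B Proof of Theorem 3.2

**The population.** Let $U=\lceil256n^2|\mathcal X|/(\eta^4\xi)\rceil$ and $d'=d-\lceil\log_2U\rceil$. For large $C$ we have $d-d'\le\eta d/8$. Draw independent environments $\omega_1,\dots,\omega_{d'}$. Then draw independent labels $x_{v,j}\sim q_{\omega_j}$ for $v\in[U]$ and $j\le d'$.

The record of individual $v$ holds $\zeta_{\omega_j}(x_{v,j})$ in task $j\le d'$. Its remaining tasks spell $v$ in binary, using two elements of $\mathcal Z$. Records can thus be identified with individuals. Let $\mathcal D$ be uniform on the $U$ records.

For a tuple $w=(w_1,\dots,w_t)$ of $0\le t\le m_0$ distinct individuals other than $v$, define
$$s_w(\theta,v)=\frac1{d'}\sum_{j\le d'}h_{\omega_j}(\theta_j;x_{w_1,j},\dots,x_{w_t,j};x_{v,j}).$$
Set $\phi(\theta,v)=\max_ws_w(\theta,v)$ and $\lambda=\eta/(4n)$. Outside the population, set $\phi=0$.

**Soundness.** A fresh individual $v$ belongs to the sample with probability at most $n/U$. Otherwise, condition on everything except the labels of $v$. This fixes $\hat\theta$, and each $s_w(\hat\theta,v)$ becomes an average of independent centered terms in $[-b,b]$. Averaged over the population, the false accusation probability is therefore at most
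$$n/U+(U+1)^{m_0}\exp\big(-d'\lambda^2/(2b^2)\big)\le2n/U.$$
By Markov's inequality, the tracer is $\xi$-sound except with probability $2n/(U\xi)\le\eta/4$. In the exceptional case, replace $\phi$ by $0$.

**Regret.** The sampled individuals $v_1,\dots,v_n$ are distinct except with probability $n^2/U\le\eta/4$. Condition on distinct values for them. The first $d'$ tasks are then independent copies of the experiment in Definition 3.1. Write $S^j$ for the sample of task $j$.

Fix $I\subseteq[n]$ with $|I|\le m_0$, and let
$$Y_j(\theta)=\ell(\theta,Q_{\omega_j})+\sum_{i\notin I}h_{\omega_j}\big(\theta;(x_{v_l,j})_{l\in I};x_{v_i,j}\big)\in[-2bn,2bn].$$
Given $S$ and $\hat\theta$, the variables $Y_j(\hat\theta_j)$ are independent, and the $j$-th has mean at least
$$y(S^j):=\inf_\theta\mathbb E[Y_j(\theta)\mid S^j].$$
The variables $y(S^j)$ are i.i.d. By exchangeability of the samples, their mean is $W(|I|)$.

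Apply Hoeffding's inequality to each of these two averages, with deviation $\eta/8$, and take a union bound over the at most $(n+1)^{m_0}$ sets $I$. Except with probability $\eta/4$,
$$\frac1{d'}\sum_jY_j(\hat\theta_j)\ge W(|I|)-\eta/4\qquad\text{for all such }I.$$

If $|T|\le m_0$, take $I=T$. For $i\notin T$, the tuple $w=(v_l)_{l\in T}$ is among those in the definition of $\phi(\hat\theta,v_i)$, so $s_w(\hat\theta,v_i)<\lambda$. These scores sum to at most $\eta/4$. Hence
$$\frac1{d'}\sum_j\ell(\hat\theta_j,Q_{\omega_j})\ge W(|T|)-\eta/2.$$

Finally, $\mathbb E\|\mathcal D^j-Q_{\omega_j}\|_1\le\sqrt{|\mathcal X|/U}\le\eta^2/16$. Except with probability $\eta/4$, replacing $Q_{\omega_j}$ by $\mathcal D^j$ therefore costs at most $\eta/4$. Including the last $d-d'$ tasks costs at most another $\eta/4$. The four exceptional events have total probability at most $\eta$. ∎

## C Proofs of fingerprinting lemmas (Section 3.2)

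### C.1 Proof of Lemma 3.3

Let $u$ be uniform on $\mathcal Z$. The environment is $(D,s)$, where $D\sim\pi$ and $s$ is independent of $D$. With probability $1-\eta$ we take $s=0$, and otherwise $s$ is uniform on $(0,1)$. Let $\zeta$ be the identity, let $q_s=(1-s)D+su$, and put
$$h(\theta;x_1,\dots,x_t;x)=\frac{\mathbf 1\{s>0\}}\eta\,\ell(\theta,D)\prod_{l\le t}\frac{D(x_l)}{q_s(x_l)}\cdot\frac{u(x)-D(x)}{q_s(x)}.$$
This score is centered under $q_s$. It has the stated size because $q_s\ge\gamma$.

Fix a map $A$, and define
$$r(s)=\mathbb E_{D\sim\pi}\sum_{x\in\mathcal Z^n}\ell(A(x),D)\prod_{l\le t}D(x_l)\prod_{i>t}q_s(x_i).$$
Differentiating the last product shows that the expected sum of scores in $W(t)$ equals $\int_0^1r'(s)\,ds=r(1)-r(0)$. The expected regret is at least $(1-\eta)r(0)-\eta\ge r(0)-2\eta$. Their sum is at least $r(1)-2\eta$.

Now $r(1)$ is the regret of the $t$-sample learner that pads its input with uniform noise and runs $A$. Thus $r(1)\ge B_\pi(t)$. ∎

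### C.2 Proof of Lemma 3.4

Let $G(\mu)=|\mu|\,\mathrm{opt}(D)-\mathrm{opt}(\mu)$. This function is convex and positively homogeneous, and $G(D)=0$. Hence $G(\mu+aD)\le G(\mu)$ for $a\ge0$. Also, $G(D+\mu)=\Phi_D(\mu)$ when $|\mu|=0$. Since $|\Gamma|$ is independent of $P$ and has mean $k$,
$$\mathbb EG(\Gamma)=kV_D(k).$$

For $\rho>0$, let $Y_\rho(z)\sim\mathrm{Poisson}(\rho\Gamma(z))$, independently given $\Gamma$. Put $a=kD(z)$ and $p=\rho/(1+\rho)$. The generating function of $Y_\rho(z)$ is
$$(1+\rho-\rho x)^{-a}=\exp\Big(a\sum_{i\ge1}\frac{p^i}i(x^i-1)\Big).$$
So $Y_\rho(z)$ has the law of $\sum_iiN_i$, with independent $N_i\sim\mathrm{Poisson}(ap^i/i)$.

Take $\rho=2^{-11}$. Then $p^i/i\le2^{-8i}/(8i)$. That is, jumps of size $i$ in $Y_\rho$ are no more frequent than jumps of size $8i$ in $Y_1$. By Poisson splitting, $Y_1$ has the law of $8Y_\rho+Y'$, where $Y'$ is independent of $Y_\rho$ and has mean $(1-8\rho)kD$.

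Conjugacy gives $\mathbb E[\Gamma\mid Y_1]=(kD+Y_1)/2$. Applying Jensen's inequality twice, and then adding a multiple of $D$, we obtain
$$kV_D(k)\ge\mathbb EG\Big(\frac{kD+Y_1}2\Big)\ge\mathbb EG\big(4Y_\rho+(1-4\rho)kD\big)\ge\mathbb EG(4Y_\rho+kD).$$

The total $\tau=|Y_\rho|$ is independent of $P$. Given $\tau$, the vector $Y_\rho$ is distributed as $\sum_{i\le\tau}\delta_{Z_i}$. Therefore
$$\mathbb E[G(4Y_\rho+kD)\mid\tau]=(k+4\tau)\,\mathbb E\Big[\Phi_D\Big(\frac{4(k+\tau)}{k+4\tau}M_\tau\Big)\,\Big|\,\tau\Big].$$
This is always nonnegative, by Jensen's inequality. When $t\le\tau\le k/2$, the coefficient of $M_\tau$ is at least $2$. By (2), the sequence $(M_i)$ is a centered martingale. Lemma A.2 and Jensen's inequality then bound the expression below by $k\,\mathbb E\Phi_D(2M_t)$.

Finally, $\tau$ has mean $8m$ and variance at most $9m$. By Chebyshev's inequality, $m\le\tau\le15m$ with probability at least $2/3$. Thus $V_D(k)\ge\frac23\mathbb E\Phi_D(2M_t)$. ∎

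### C.3 Proof of Lemma 3.5

Run the urn for $k$ steps, and let $X_1,\dots,X_J$ be its fresh draws. Then $J\le k$ and $\mathbb EJ\ge k/2$. In $M_k$, each $\delta_{X_a}-D$ has coefficient at least $1/(2k)$. Using (2) and Jensen's inequality, and then Lemma A.2 conditionally on the pattern,
$$V_D(k)\ge\mathbb E\Phi_D(M_k)\ge\mathbb E\Phi_D\Big(\frac1{2k}\sum_{a\le J}(\delta_{X_a}-D)\Big).\tag{4}$$
Since $\Pr[J\ge k/4]\ge1/3$, another application of Lemma A.2 proves part 1.

For part 2, fix $D$, and let $D^\circ$ be the law of a draw from $D$ that is replaced by its partner with probability $1/2$. Then $F_{D^\circ}\equiv1/2$, so $\Phi_{D^\circ}(\mu)=\sup_\theta(-F_\mu(\theta))$ is positively homogeneous. For $X_a\sim D^\circ$, Jensen's inequality shows that $\mathbb E\Phi_{D^\circ}\big(\frac1j\sum_{a\le j}(\delta_{X_a}-D^\circ)\big)$ is nonincreasing in $j$. At $j=k$ it equals the Rademacher complexity
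$$\mathfrak R_k(D)=\mathbb E\sup_\theta\frac1k\sum_{i\le k}\sigma_if(\theta,Z_i),$$
where $Z_i\sim D$ and the $\sigma_i$ are uniform signs. Thus (4) gives $V(k)\ge\mathfrak R_k(D)/4$ for every $D$. By symmetrization, empirical risk minimization has expected regret at most $2\mathfrak R_k(D)$, up to an arbitrarily small optimization error. ∎

## D Proofs from Section 3.3

### D.1 Proof of Proposition 3.6

Choose a finitely supported prior $\pi$ with
$$B_\pi(K)+\mathbb E_{D\sim\pi}V_D(k)\ge16\alpha.\tag{5}$$
If $R(K)>16\alpha$, Lemma A.1 provides one. Otherwise a point mass suffices.

Independently for each task, draw $D_j\sim\pi$ and $P_j\sim\mathrm{Dir}(kD_j)$. Use the loss tracer with $\mathcal D=\bigotimes_jP_j$. Write $\langle\cdot\rangle$ for the average over $j\in[d]$, and let $F=\langle F_{P_j}(\hat\theta_j)\rangle$ be the population risk. Put $\kappa=(n/m)\sqrt{\log(1/\xi)/d}$. By (1), we have $d^{-1/2}\le\kappa\le\alpha/3$.

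**Step 1: removing the untraced samples.** Given $(D_j)_j$, $S$ and $\hat\theta$, the $P_j$ are independent Dirichlet vectors with total parameter $k+n$. By (2) and the variance bound in Appendix A, the quantity
$$E_1=\Big|(k+n)F-k\langle F_{D_j}(\hat\theta_j)\rangle-\sum_{i\le n}f^d(\hat\theta,Z_i)\Big|$$
has $\mathbb EE_1\le\frac12\sqrt{(k+n)/d}$.

For $i\notin T$ we have $f^d(\hat\theta,Z_i)>F-\lambda$. For $I\subseteq[n]$, let $M_{I,j}=\frac1{k+|I|}\sum_{i\in I}(\delta_{Z_i^j}-D_j)$. Substituting and dividing by $k+|T|$ gives
$$F\ge\big\langle F_{D_j+M_{T,j}}(\hat\theta_j)\big\rangle-(n\lambda+E_1)/k.$$
By (3), the excess risk $L=F-\langle\mathrm{opt}(P_j)\rangle$ satisfies
$$L\ge\tfrac12\langle\ell(\hat\theta_j,D_j)\rangle+\langle\mathrm{opt}(D_j)-\mathrm{opt}(P_j)\rangle-\tfrac12\langle\Phi_{D_j}(2M_{T,j})\rangle-\frac{n\lambda+E_1}k.\tag{6}$$

**Step 2: bounding the gain from the traced samples.** Fix $I$ with $|I|=t\le m$, and condition on $D_j$. The samples $(Z_i^j)_{i\in I}$ follow the urn. Changing one entry changes $\Phi_{D_j}(2M_{I,j})$ by at most $2/(k+t)$. Changing the $i$-th entry, while keeping the later pattern and fresh draws, changes at most $(k+t)/(k+i)$ entries in expectation. So each increment of the Doob martingale lies in an interval of length $2/k$.

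By Hoeffding's lemma, $\langle\Phi_{D_j}(2M_{I,j})\rangle$ is subgaussian given $(D_j)_j$, with variance proxy $m/(k^2d)$. There are at most $(en/m)^m$ sets $I$, including the empty set. Let $E_2\ge0$ be the largest upward deviation from the conditional mean over these sets. Then
$$\mathbb EE_2\le\frac mk\sqrt{2\log(en/m)/d}.$$
By Lemma 3.4, whenever $|T|\le m$,
$$\langle\Phi_{D_j}(2M_{T,j})\rangle\le\tfrac32\langle V_{D_j}(k)\rangle+E_2.$$

The variables $\mathrm{opt}(D_j)-\mathrm{opt}(P_j)-\frac34V_{D_j}(k)$ are i.i.d., lie in an interval of length $3$, and have mean $\frac14\mathbb E_\pi V_D(k)$. The absolute deviation $E_3$ of their average satisfies $\mathbb EE_3\le\frac32d^{-1/2}$.

**Step 3: the learner has not learned $D_j$.** The urn generating $S^j$ makes at most $1+k\log(1+n/k)$ fresh draws in expectation. It therefore makes at most $K$ with probability at least $1/2$. Given such a pattern, any rule based on $S^j$ is a $K$-sample learner for $D_j$. Since $\ell\ge0$, the i.i.d. variables
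$$y(S^j)=\inf_\theta\mathbb E[\ell(\theta,D_j)\mid S^j]$$
have mean at least $B_\pi(K)/2$.

Given $S$ and $\hat\theta$, the variables $\ell(\hat\theta_j,D_j)\in[0,1]$ are independent, with means at least $y(S^j)$. Bounding the variances of these two averages gives
$$\langle\ell(\hat\theta_j,D_j)\rangle\ge B_\pi(K)/2-E_4$$
for some $E_4\ge0$ with $\mathbb EE_4\le d^{-1/2}$.

**Step 4: conclusion.** By (5), (6) and the last two steps, $|T|\le m$ implies $L\ge4\alpha-E$, where
$$E=\frac{n\lambda+E_1}k+\frac{E_2}2+E_3+\frac{E_4}2.$$
The last two terms have total mean at most $2\kappa$. Since $k=2^{14}m$ and $m\le n$, the first two have total mean at most $\kappa/100$. Hence $\mathbb EE\le\alpha$.

Because $L\ge0$ always,
$$\alpha\ge\mathbb EL\ge4\alpha\Pr[|T|\le m]-\alpha.$$
Thus $|T|>m$ with probability at least $1/2$. Some realization of $(P_j)_j$ therefore gives recall at least $m/2$. ∎

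### D.2 Proof of Lemma 3.7

Let $K=4k$. By Lemma A.1, choose $\pi$ with $B_\pi(K)\ge128\alpha$. In particular, $\alpha\le1/128$. Put $\beta=\alpha/n$.

The environment consists of $D\sim\pi$, points $X_0,\dots,X_K$ drawn i.i.d. from $D$, and an independent number $s$. With probability $1/2$ we take $s=0$, and otherwise $s$ is uniform on $[\beta,1-\beta]$. The labels are $0,\d\dots,K$, and $\zeta(a)=X_a$. Their probabilities are
$$q_s(0)=s/K,\qquad q_s(1)=(1-s)/K,\qquad q_s(a)=1/K\quad(a\ge2).$$
Define
$$g=\mathbf 1\{x_1,\dots,x_t\notin\{0,1\}\}\,\big(f(\theta,X_1)-f(\theta,X_0)\big).$$
Set $h=0$ if $s=0$, and otherwise set
$$h=\frac{1-2\beta}2\,g\cdot\Big(\frac{\mathbf 1\{x=0\}}s-\frac{\mathbf 1\{x=1\}}{1-s}\Big).$$
The last factor is $\partial_s\log q_s(x)$. So $h$ is centered, and $|h|\le n/\alpha$.

**The scores.** Fix $A$, put $\theta=A(S)$, and let $r(s)=\mathbb E_sg$ be the mean of $g$ at a fixed $s\in[0,1]$. Exchanging the roles of $0$ and $1$ shows that $r(1)=-r(0)$. Coupling the labels shows that $r$ is $(2n/K)$-Lipschitz.

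When $g\ne0$, the first $t$ labels contribute nothing to the derivative of the log-likelihood. Hence
$$\mathbb E\sum_{i>t}h=\frac14\int_\beta^{1-\beta}r'(s)\,ds\ge-\frac{r(0)}2-\alpha.$$
Since $\ell\ge0$, the objective defining $W(t)$ is at least
$$\tfrac12\big(\mathbb E_0\,\ell(\theta,Q)-r(0)\big)-\alpha,\qquad\text{where }Q=\frac1K\sum_{a=1}^K\delta_{X_a}.\tag{7}$$

**The regret at $s=0$.** Let $H=\{x_1,\dots,x_t\}$ and $\mu=\frac1K\sum_{a\in H}(\delta_{X_a}-D)$. The point $X_0$ is never sampled, so $f(\theta,X_0)$ can be replaced by $F_D(\theta)$ in $r(0)$. The labels $1,\dots,K$ are exchangeable. Therefore
$$r(0)=\mathbb E_0\frac1K\sum_{a\in[K]\setminus H}\big(f(\theta,X_a)-F_D(\theta)\big),$$
and so $\mathbb E_0F_Q(\theta)-r(0)=\mathbb E_0F_{D+\mu}(\theta)$.

By concavity, $\mathbb E\,\mathrm{opt}(Q)\le\mathbb E\,\mathrm{opt}(D)$. Then (3) gives
$$\mathbb E_0\,\ell(\theta,Q)-r(0)\ge\tfrac12\mathbb E_0\,\ell(\theta,D)-\tfrac12\mathbb E_0\Phi_D(2\mu).$$
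The sample is generated from $K$ draws of $D$, so $\mathbb E_0\ell(\theta,D)\ge128\alpha$. The set $H$ is independent of $D$ and the points, and $|H|\le m\le k/4$. As $2/K=1/(2k)$, Lemma 3.5(1) gives $\mathbb E_0\Phi_D(2\mu)\le3V(k)\le48\alpha$. Thus (7) is at least $20\alpha-\alpha=19\alpha$. ∎

## E Proofs of the main results (Section 2.2)

### E.1 Proof of Theorem 2.5

We may assume $m>0$. Since $m<N(\alpha)$, we can fix $\eta\in(0,1/2)$ with $R(m)>\alpha+8\eta$. Take $\pi$ from Lemma A.1, and the probe of Lemma 3.3 with $m_0=\lceil m/\eta\rceil$. None of these choices depends on $n$, $d$ or $\xi$. Theorem 3.2 therefore applies when $d\ge Cn^2\log(n/\xi)$.

Suppose that an $\alpha$-learner is not $(\xi,m)$-traceable. Then the random tracer has $\mathbb E|T|\le m$, so $\Pr[|T|>m_0]\le\eta$. With probability at least $1-2\eta$, we thus have $L\ge B_\pi(|T|)-3\eta$. In all cases, $L\ge B_\pi(|T|)-2$. Consequently,
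$$\alpha\ge\mathbb EL\ge\mathbb EB_\pi(|T|)-7\eta\ge R(m)-8\eta,$$
a contradiction. ∎

### E.2 Proof of Proposition 2.6

For part 1, take a learner for $\mathcal P$ with $\mathbb EM\le m$ and regret at most $(\alpha+\alpha')/2$. Draw one $M$, and run this learner on each task using the first $M$ samples. If $M>n$, return a fixed hypothesis, which costs at most $2m/n$ in expected regret. On the event $i>M$, the sample $Z_i$ behaves as a fresh one. So the recall is at most $m+n\xi$.

For part 2, the $d$ empirical distributions have joint $\ell_2$ sensitivity $\sqrt{2d}/n$. Adding Gaussian noise of standard deviation $\sigma=O(\sqrt{d\log(2/\delta)}/(\varepsilon n))$ to each entry is $(\varepsilon,\delta)$-DP [DR14, Theorem A.1]. Project each result onto the simplex in $\ell_1$. The expected error per task is at most $2(|\mathcal Z|\sigma+\sqrt{|\mathcal Z|/n})\le\alpha/2$. Return hypotheses with regret at most $\alpha/2$ for these estimates.

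Replacing $Z_i$ by a fresh sample in the learner's input gives $\Pr[i\in T]\le e^\varepsilon\xi+\delta$. ∎

### E.3 Proof of Theorem 2.7

We may assume $m\ge1$. We have $m\le N(\alpha)\le n$. With $k=2^{14}m$, we also have $4k<N(128\alpha)$. Hence $R(4k)>128\alpha$, and in particular $\alpha<1/128$.

If $V(k)>16\alpha$, apply Proposition 3.6. Otherwise, apply Theorem 3.2 to the probe of Lemma 3.7 with $\eta=\alpha$. It suffices that $d\ge C'm(n/\alpha)^4\log(n/(\alpha\xi))$, which follows from our hypothesis. With probability at least $1-\alpha$, either $|T|>m$ or $L\ge18\alpha$. By Markov's inequality, $\Pr[|T|\le m]\le\alpha+1/18<1/2$. Some realization of the tracer therefore has recall at least $m/2$. ∎

### E.4 Proof of Theorem 2.8

Condition (1) forces $m\ge1$, and so $N\ge1/c$. Let $k=2^{14}m$ and $c'=2^{14}c<1$.

If $\mathcal P$ is symmetric, then $k<N$. Lemma 3.5(2) gives $V(k)\ge R(k)/8>16\alpha$.

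In general, put $y=\log(en/N)\ge1$, so that $k\le c'N/y$. The function $x\mapsto x\log(1+n/x)$ is increasing. Hence the parameter $K$ of Proposition 3.6 satisfies
$$K\le3+\frac{2c'N}y\log\Big(1+\frac{ye^y}{c'}\Big)\le3+2c'N\big(3+\log(1/c')\big)<N$$
for small enough $c$. Thus $R(K)>128\alpha$. In both cases, Proposition 3.6 applies. ∎

### E.5 Proofs of the corollaries

*Corollary 2.9.* Represent $(\theta_1,\dots,\theta_d)$ by $d^{-1/p}(\theta_1,\dots,\theta_d)$. This vector lies in the unit $\ell_p$ ball, and the average loss is $1$-Lipschitz in it by Hölder's inequality. After an affine rescaling of the loss, all three base problems are symmetric.

The first has $N(\alpha)\gtrsim\alpha^{-2}$, by the two-point bound for a biased coin. The third has $N(\alpha)\gtrsim\alpha^{-2}\log s$, by the standard bound for finding one biased coordinate among $s$. Substitute these into Theorem 2.8.

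For the second, normalize the loss to $(1-s^{1/p}\langle\theta,z\rangle)/2$. Take the data uniform on $\{\sigma_ie_i\}$ for random signs $\sigma_i$. With $s/2$ expected samples, at least half of the signs remain unseen on average. The regret is then at least $1/4$, so $N(1/5)\ge s/2$. Choose $s\asymp\alpha^{-p}$ so that the normalized accuracy is at most $1/640$. Theorem 2.8 gives recall $\Omega(s)$ when $n\lesssim s\sqrt{d/\Lambda}=\sqrt{s\Delta/\Lambda}$, which is the stated range. ∎

*Corollary 2.10.* Restrict the features to a shattered set of size $v$. On this set every predictor agrees with a member of $\mathcal H$, so we obtain a symmetric risk minimization problem. For small $\alpha$, its sample complexity is $\Omega(v/\alpha^2)$ [AB99, Theorem 5.2]. Apply Theorem 2.8. ∎

*Corollary 2.11.* Fix $m'\in(m,N(\alpha))$, and let $\xi=\min\{1/e,\,(m'-m)/(2ne^\varepsilon)\}$. As in Appendix E.2, every $\xi$-sound tracer has recall at most $m_{\rm pub}+n(e^\varepsilon\xi+\delta)<m'$. Theorem 2.5, applied with $m'$, then forces
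$$d<Cn^2\log(n/\xi)\le C'n^2(1+\varepsilon+\log n).\qquad∎$$
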